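**METHODOLOGY ARTICLE**

Claude

*Autonomous unpublished manuscript*

# A sharp threshold for diminishing identifiability gain in linear biological networks

## Abstract

**Background:** Wang and Miao proposed repairing an unidentifiable linear network model by observing additional nodes. They ranked the nodes by identifiability gain, the number of independent equations that a node adds. Two new nodes also supply their mutual correlation, which neither supplies alone, so gains can grow as observations accumulate. We ask when this can happen, and in particular whether a node of zero gain can become useful later.

**Results:** For generic parameters, observing a node $v$ cannot raise the gain of a node $u$ unless that gain already reaches the number of directed paths, disjoint apart from $v$, that lead from $v$ to the observed set. This threshold is sharp, and it allows feedback loops and correlated errors. If every candidate node has a directed path to an observed node, zero gain is therefore permanent, and greedy selection by gain never stalls and has an approximation guarantee. Below the threshold, the possible gain functions are exactly the dimension functions of rational subspace arrangements. For independent non-Gaussian errors, the law extends to cumulants of any order, with the threshold lowered by one.

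**Conclusions:** An acyclic network with independent errors and observed sinks is generically identifiable, locally or up to signs, exactly when the correlations of each hidden node with the observed nodes are identifiable in the same sense.

**Keywords:** Biological network, Structural equation model, Identifiability gain, Observation strategy, Matrix pencil, Polymatroid

## Background

Experiments usually measure only part of a biological network. When the network is described by a linear structural equation model (SEM), the correlations of the measured nodes may fail to determine the edge coefficients. Wang and Miao [1] asked for the fewest additional nodes that remove this defect. Their basic quantity is the identifiability gain of a node, the number of non-redundant Wright equations [2] added by observing it.

The gain scores one node at a time, whereas the equations belong to pairs of nodes. It is therefore conceivable that two nodes are useless separately and informative together. A search guided by gains would then have nothing to follow. This raises a natural question: which laws relate the gains of different nodes, and do they exclude such a situation?

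Most previous studies certify identifiability for a fixed observed set. Examples are the half-trek criterion and its latent-factor version [3, 4], conditions for one latent source [5], and recent sufficient criteria for general latent structures [6–8]. The closest classical statement is the two-step rule [9], which first requires the covariances among the latent variables to be identified, usually through suitable indicators. For dynamic networks with known excitation at every node, Hendrickx et al. [10] characterized identifiability by disjoint paths to the measured nodes, and we use the same link between paths and ranks. To our knowledge, no previous study has determined when the gain can increase.

More specifically, we show that a gain cannot increase unless it is already large, and we find the exact threshold. One consequence is that the correlation of two hidden nodes is locally identifiable whenever their correlations with the observed nodes are, provided that one of the two has an observed descendant. This requires no pure indicators and no restriction on confounding. We also characterize the gain functions that occur below the threshold.

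The Methods Section formulates the problem and states the laws. The Results and Discussion Section gives examples and relates identifiability to observability. All proofs are in Additional file 1, which follows the Conclusions.

## Methods

### Problem formulation

Let $G=(V,E)$ be a directed graph without self-loops, and consider the SEM

$$Y_i=\sum_{j\to i}c_{ij}Y_j+\varepsilon_i,\qquad i\in V.$$

Unless stated otherwise, directed cycles and bidirected edges are allowed. A bidirected edge marks a pair of errors that may be correlated. The parameter vector $\theta$ consists of the edge coefficients, the error variances and the permitted error covariances, all of which vary freely. With $C=[c_{ij}]$ and error covariance matrix $\Omega$,

$$B=(I-C)^{-1},\qquad \Sigma=B\Omega B^{T}.$$

We identify an observation strategy with its set $O$ of observed nodes. We write $O+u$ for $O\cup\{u\}$ and $\Sigma_O$ for the principal submatrix on $O$. For a family of rational functions of $\theta$, $\operatorname{rk}$ denotes the generic rank of its Jacobian.

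**Definition 1** (*cardinality and identifiability gain*). The cardinality of $O$ is $f(O)=\operatorname{rk}\Sigma_O-|O|$. The gain of $u\notin O$ is $g(u,O)=f(O+u)-f(O)$.

The model is invariant under rescaling each variable. Hence $f(O)$ is the number of algebraically independent correlations among the observed nodes, and $g\ge0$. These are the quantities of [1], with redundancy understood as algebraic dependence. Under this reading, the standardized coefficients of a directed acyclic graph (DAG) with independent errors are generically locally identifiable exactly when $f(O)=|E|=f(V)$. Likewise, $g(u,O)=0$ means that the correlations of $u$ with $O$ are generically locally identifiable.

Some nodes may be impossible to measure, so we allow an arbitrary candidate set.

**Definition 2** (*gain function and remedy*). For $M\subseteq V\setminus O$, the gain function is $\gamma(S)=f(O\cup S)-f(O)$, $S\subseteq M$. The deficit is $d=\gamma(M)$. A set $S\subseteq M$ is a remedy if $\gamma(S)=d$.

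For a DAG with independent errors and $M=V\setminus O$, a smallest remedy solves the problem of [1].

**Definition 3** (*path number*). For $v\notin O$, $\kappa(v,O)$ is the largest number of directed paths from $v$ to $O$ of which any two share only $v$.

The paths may pass through observed nodes, so $\kappa(v,O)$ does not decrease when $O$ grows.

### Identifiability gain and the path threshold

The initial strategy in [1] contains all nodes of out-degree 0 or 1, as part of its must-be-observed nodes. By Lemma 1, every path number is then at least 2.

Theorem 1 is the main result. Its idea is to perturb the edges leaving $v$. These perturbations solve a linear system in which $\Sigma_{uv}$ appears linearly. If $\Sigma_{uv}$ is independent of the other data, it can be sent to infinity. The solutions then become perturbations that are invisible on $O$ but visible at $u$, which forces $u$ to have a large gain.

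**Lemma 1** *If every unobserved node of a DAG has at least $k$ children, then $\kappa(v,O)\ge k$ for all $v\notin O$.*

**Theorem 1** *Let $u,v$ be distinct unobserved nodes with $g(u,O)<\kappa(v,O)$. Then $\Sigma_{uv}$ is algebraic over the field generated by the entries of $\Sigma_{O+u}$ and $\Sigma_{O+v}$, and*

$$g(u,O+v)\le g(u,O).$$

*For every $k\ge1$, there is a DAG with independent errors in which $g(u,O)=\kappa(v,O)=k$ and $g(u,O+v)=k+1$.*

**Theorem 2** *Suppose that every node of $M$ has a directed path to $O$.*

1. *If $S\subseteq S'\subseteq M$, $u\in M\setminus S'$ and $g(u,O\cup S)=0$, then $g(u,O\cup S')=0$.*
2. *The map $\operatorname{cl}(S)=S\cup\{u\in M\setminus S:g(u,O\cup S)=0\}$ is a closure operator, and $\gamma(\operatorname{cl}(S))=\gamma(S)$.*
3. *Every inclusion-minimal remedy has at most $d$ nodes.*

### Gain functions below the threshold

Theorem 1 reduces small gains to linear algebra. The next result shows that they obey no further law. Call $\gamma$ a *rational polymatroid* if there are subspaces $U_v\subseteq\mathbb Q^N$, $v\in M$, with $\gamma(S)=\dim\sum_{v\in S}U_v$ for all $S$.

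**Theorem 3** *For a function $\gamma$ on the subsets of a finite set $M$, the following are equivalent.*

1. *$\gamma$ is the gain function of a network in which $g(u,O)<\kappa(v,O)$ for all distinct $u,v\in M$.*
2. *$\gamma$ is a rational polymatroid.*
3. *For every $k\ge3$, $\gamma$ is the gain function of a DAG with independent errors in which every node of $M$ has $k$ observed children, every unobserved node has at least three children, and $f(O\cup M)=|E|$.*

*The networks may have unobserved nodes outside $M$.*

### Greedy selection strategy

The *largest-gain rule*, which motivates the search in [1], repeatedly observes a candidate of maximum current gain and stops when no positive gain remains. The classical greedy analysis [11] requires submodularity, which fails here. Theorem 1 limits the failure enough to give a guarantee, in the spirit of approximate submodularity [12].

**Theorem 4** *Suppose that $d\ge1$ and $\kappa(v,O)\ge k\ge1$ for all $v\in M$. Let $m$ be the smallest size of a remedy. The largest-gain rule returns a remedy of size at most*

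$$\min\Big\{d,\ 1+2m\ln d+\frac{m(m-1)}{k}\Big\}.$$

*Its approximation ratio is at most $1+2\ln d+\sqrt{|M|/k}$.*

### Non-Gaussian errors

The model of [1] permits non-Gaussian errors, whose higher cumulants supply more equations. Let the errors be independent, with their cumulants of orders $2,\dots,r$ as free parameters. Define $f_r(O)$ as the rank of all joint cumulants of these orders on $O$, minus $|O|$, and let $g_r$ be the corresponding gain.

**Theorem 5** *For independent errors, any directed graph and any $r\ge2$, let $u,v$ be distinct unobserved nodes with $g_r(u,O)<\kappa(v,O)-1$. Then $g_r(u,O+v)\le g_r(u,O)$. Consequently, Theorem 2 holds for $f_r$ if $\kappa(v,O)\ge2$ for all $v\in M$.*

## Results and Discussion

### Overview of the framework

When all candidates reach the observed set, a node of zero gain can be deleted from the search permanently. If the deficit is positive, some single candidate has positive gain, and a deficit of one is always repaired by one node.

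Theorem 2 lists all the laws of zero gain in this setting, because every closure operator on $M$ occurs. To see this, take one basis vector $e_X$ for each closed set $X$, put $U_v=\operatorname{span}\{e_X:v\notin X\}$, and apply Theorem 3. In this standard encoding, $U_u\subseteq\sum_{v\in S}U_v$ exactly when every closed set containing $S$ contains $u$.

The numerical laws are more intricate. Among DAGs whose must-be-observed nodes are observed, the rank function of the non-Fano matroid is a gain function. That of the Fano matroid is not, since its singleton values are below the threshold and it has no rational representation.

Kühne and Yashfe [13, Theorem 1.3] proved that, over any field, it is undecidable whether some positive integer multiple of a given matroid rank function is the dimension function of a subspace arrangement. By Theorem 3, it is also undecidable whether some such multiple is a gain function below the threshold.

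### Implementation and verification

Gains can be computed in randomized polynomial time by evaluating Jacobian ranks at a random integer point [14]. Our results concern these exact gains. They neither use nor verify the edge-removal formula and the dynamic programming recursion of [1].

Two examples, both checkable by hand, show that the hypotheses are needed.

*Sharpness.* Take the complete DAG on $k+2$ nodes. Let $v,u$ be its first two nodes and let $O$ contain the rest. The model is saturated, so $f(A)=\binom{|A|}2$ for every node set $A$. Thus $g(u,O)=\kappa(v,O)=k$ and $g(u,O+v)=k+1$.

*An unobserved sink.* Let $u$ be a source with three observed children, and let $v$ be a sink whose parents are these four nodes. The values of $f$ on $O$, $O+u$, $O+v$ and $O+u+v$ are $3,3,6,7$. Here $\kappa(v,O)=0$, and observing $v$ raises the gain of $u$ from 0 to 1.

### Application to observability

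Wang and Miao contrasted identifiability with the observability of dynamic networks [15], which concerns hidden states. The static SEM has its own version of observability. With Gaussian errors and standardized variables, the conditional distribution of a hidden node given the data is determined by the observed correlations and the node's correlation vector with $O$. Recovering these vectors one node at a time is equivalent to recovering the whole model.

**Theorem 6** *Consider a standardized SEM on a DAG with independent errors and all sinks observed. For generic parameters:*

1. *All coefficients are locally identifiable if and only if the correlation vector of each hidden node with $O$ is locally identifiable.*
2. *All coefficients are uniquely determined up to sign changes of the hidden variables if and only if each of these vectors is uniquely determined up to sign.*

## Conclusions

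In a linear SEM with generic parameters, the identifiability gain has diminishing returns below a sharp threshold given by a count of paths. When the candidates reach the observed set, this justifies pruning nodes of zero gain and gives a guarantee for greedy selection. Below the threshold, the gain functions are exactly the rational polymatroids.

We have not characterized the gain functions above the threshold. We also do not know whether the loss of one in Theorem 5 is necessary for $r\ge3$.

## Additional file 1: Theoretical justifications

### Preliminaries

Let $L=\mathbb Q(\theta)$. For a tuple $\phi$ of elements of $L$, let $T(\phi)$ be the $L$-span of the vectors $\partial\phi/\partial\theta_i$. It consists of the vectors $D\phi$, with $D$ a derivation of $L$. By the Jacobian criterion [16, Ch. VIII], $\dim T(\phi)=\operatorname{rk}\phi$ is the transcendence degree of $\mathbb Q(\phi)$. We use throughout that the dimension of the solution space of a linear system is unchanged by field extension.

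Write $a\circ b=ab^T+ba^T$. Differentiation gives

$$\frac{\partial B}{\partial c_{wv}}=B_{\cdot w}B_{v\cdot},\qquad \frac{\partial\Sigma}{\partial c_{wv}}=B_{\cdot w}\circ\Sigma_{\cdot v}.\tag{1}$$

Infinitesimal rescaling of $Y_v$ is a derivation $Z_v$. It satisfies $Z_v\Sigma=e_v\circ\Sigma_{\cdot v}$, and $Z_vB_{ij}=0$ for $i,j\ne v$.

**Lemma A1** *$T(\phi)$ is defined by linear equations with coefficients in $\mathbb Q(\phi)$.*

*Proof.* Choose a transcendence basis among the entries of $\phi$. Differentiate the minimal equation of each remaining entry. In characteristic zero, this expresses its derivative as a $\mathbb Q(\phi)$-linear combination of the derivatives of the basis entries. These equations define a space of dimension $\operatorname{rk}\phi$ that contains $T(\phi)$, and hence equals it. ∎

**Lemma A2** *Let $O\subseteq A\subseteq V\setminus\{v\}$, $x=\Sigma_{A,v}$ and $\sigma=\Sigma_{vv}$. Let $\mathcal B\subseteq L^A$ be the span of the columns $B_{A,w}$ over the children $w$ of $v$.*

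1. *The projection of $\mathcal B$ to $L^O$ has dimension at least $\kappa(v,O)$.*
2. *For every $\beta\in\mathcal B$, there is a derivation $D$ of $L$ with*

$$D\Sigma_A=\beta\circ x,\qquad Dx=\sigma\beta,\qquad D\sigma=0,\qquad D\mathcal B\subseteq\mathcal B.\tag{2}$$

*Proof.* Take $\kappa(v,O)$ paths as in Definition 3 and delete $v$ from each. Give their remaining edges coefficient 1 and all other edges coefficient 0. The submatrix of $B$ indexed by their ends and starts becomes the identity. Its determinant is therefore a nonzero rational function, which proves part 1.

For $\beta=B_{A,w}$, the derivation $\partial/\partial c_{wv}-B_{vw}Z_v$ satisfies the three equations in (2), by (1). It maps each generator $B_{A,w'}$ to $B_{vw'}B_{A,w}$, so it preserves $\mathcal B$. Linear combinations over $L$ give the general case. ∎

The next lemma is a standard fact about matrix pencils (compare [17, Ch. XII]). Let $s$ be transcendental over a field $F$, and let $R\subset F(s)$ be the ring of functions with no pole at $s=\infty$. We write $\mathcal O(s^{-j})$ for a quantity with entries in $s^{-j}R$.

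**Lemma A3** *Let $P,Q$ be matrices over $F$ with $n$ columns, and let $\mathcal N=\ker(P+sQ)$. The values $\beta(\infty)$, for $\beta\in\mathcal N\cap R^n$, form a subspace of $\ker Q$ of dimension $\dim\mathcal N$.*

*Proof.* Evaluating $(P/s+Q)\beta=0$ at infinity gives $Q\beta(\infty)=0$. The quotient $R^n/(\mathcal N\cap R^n)$ is torsion-free, and $R$ is a principal ideal domain. Thus $\mathcal N\cap R^n$ is a direct summand of rank $\dim\mathcal N$, and its reduction modulo $1/s$ has that dimension. ∎

We also use a consequence of the product and quotient rules:

(∗) A derivation that maps generators of $F$ into $R$, and $1/s$ into $s^{-1}R$, maps $s^{-j}R$ into itself for every $j\ge0$.

### Proof of Lemma 1

Suppose that $\kappa(v,O)<k$. By Menger's theorem, some $X\subseteq V\setminus\{v\}$ with $|X|<k$ meets all directed paths from $v$ to $O$. The nodes reachable from $v$ while avoiding $X$ are unobserved. The last of them in a topological order has all its children in $X$, a contradiction. ∎

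### Proof of Theorem 1

Put $A=O+u$ and $s=\Sigma_{uv}$. In the notation of Lemma A2, write $x=x_0+se_u$, where $x_0$ has $u$-entry zero. The field in the theorem is $F=\mathbb Q(\Sigma_A,x_0,\sigma)$. Suppose, for a contradiction, that $s$ is transcendental over $F$.

**Step 1: a dimension count.** By Lemma A1, $T(\Sigma_A)=\ker\Phi$ for a linear map $\Phi$ defined over $F$. Define matrices over $F$ by

$$P\beta=\Phi(\beta\circ x_0),\qquad Q\beta=\Phi(\beta\circ e_u).$$

Since $\circ$ is symmetric,

$$Pe_u=Qx_0.\tag{3}$$

Let $\mathcal N=\ker(P+sQ)$ and $\mathcal V=\ker Q$. By (2), $\mathcal B\subseteq\mathcal N$.

The map $\beta\mapsto\beta\circ e_u$ is an isomorphism onto the symmetric matrices that vanish on $O\times O$. It identifies $\mathcal V$ with the kernel of the surjection $T(\Sigma_A)\to T(\Sigma_O)$. Hence $\dim\mathcal V=g(u,O)+1$. Rescaling $Y_u$ shows that $y=\Sigma_{A,u}$ lies in $\mathcal V$.

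Lemmas A2 and A3 and the hypothesis now give

$$\kappa(v,O)\le\dim(\operatorname{proj}_O\mathcal B)\le\dim\mathcal B\le\dim\mathcal N\le\dim\mathcal V=g(u,O)+1\le\kappa(v,O).$$

Equality holds throughout. In particular, the projection is injective on $\mathcal B$, and

$$\mathcal B=\mathcal N,\qquad e_u\notin\mathcal B,\tag{4}$$

$$\{\beta(\infty):\beta\in\mathcal B\cap R^A\}=\mathcal V\cap F^A.\tag{5}$$

We will show that $e_u$ and $x_0$ both lie in $\mathcal V$.

**Step 2: $e_u\in\mathcal V$.** By (5), choose $\beta\in\mathcal B$ with $\beta=y+\mathcal O(s^{-1})$. Take $D$ from (2) and put $\delta=s^{-1}D$. Then

$$\delta\Sigma_A=y\circ e_u+\mathcal O(s^{-1}),\qquad \delta x_0=\mathcal O(s^{-1}),\qquad\delta\sigma=0,\qquad \delta(1/s)=-\sigma\beta_us^{-3}.$$

Thus (∗) applies. Since $y$ is the $u$-column of $\Sigma_A$,

$$\delta\beta=\delta y+\mathcal O(s^{-1})=y+\Sigma_{uu}e_u+\mathcal O(s^{-1}).$$

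We have $\delta\beta\in\mathcal B$ by (2), so $y+\Sigma_{uu}e_u\in\mathcal V$ by (5). Hence $e_u\in\mathcal V$.

**Step 3: $x_0\in\mathcal V$.** Let $\Sigma_A^-$ be the tuple of entries of $\Sigma_A$ other than $\Sigma_{uu}$. By Step 2, $T(\Sigma_A)$ contains $e_ue_u^T$, so it is the full preimage of $T(\Sigma_A^-)$. We may therefore choose $\Phi$ over $F'=\mathbb Q(\Sigma_A^-,x_0,\sigma)$. This does not change $\mathcal N$ or $\mathcal V$. Replace $F$ by $F'$ from now on, also in the definition of $R$. Statements (3)–(5) remain valid.

By (5), choose $\beta=e_u+\beta_1/s+\mathcal O(s^{-2})$ in $\mathcal B$, with $\beta_1$ defined over $F'$. The constant term of $(P+sQ)\beta=0$ is $Pe_u+Q\beta_1=0$. By (3), $x_0+\beta_1\in\mathcal V$. Choose $\beta'\in\mathcal B\cap R^A$ with $\beta'(\infty)=x_0+\beta_1$, and replace $\beta$ by $\beta-\beta'/s$. Now

$$\beta=e_u-x_0/s+\mathcal O(s^{-2}),\qquad\beta\circ x=2s\,e_ue_u^T+\mathcal O(s^{-1}).$$

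Take $D$ from (2) for this $\beta$, and put $\delta=sD$. Then

$$\delta\Sigma_A^-=\mathcal O(1),\qquad\delta x_0=-\sigma x_0+\mathcal O(s^{-1}),\qquad\delta\sigma=0,\qquad\delta(1/s)=-\sigma/s+\mathcal O(s^{-3}).$$

Again (∗) applies, and it gives

$$\delta\beta=-\frac{\delta x_0}{s}-x_0\,\delta(1/s)+\mathcal O(s^{-2})=\frac{2\sigma x_0}{s}+\mathcal O(s^{-2}).$$

The vector $s\,\delta\beta\in\mathcal B$ has value $2\sigma x_0$ at infinity. By (5), $x_0\in\mathcal V$.

**Step 4: conclusion.** By (3) and Steps 2 and 3, $(P+sQ)e_u=Qx_0+sQe_u=0$. This contradicts (4). So $s$ is algebraic over $F$, and submodularity of rank yields

$$\operatorname{rk}\Sigma_{O+u+v}=\operatorname{rk}(\Sigma_{O+u},\Sigma_{O+v})\le\operatorname{rk}\Sigma_{O+u}+\operatorname{rk}\Sigma_{O+v}-\operatorname{rk}\Sigma_O.$$

This is the inequality $g(u,O+v)\le g(u,O)$. The complete DAG described under "Implementation and verification" proves sharpness. ∎

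### Proof of Theorem 2

For part 1, observe the nodes of $S'\setminus S$ one at a time. Each has path number at least 1, so Theorem 1 keeps the gain of $u$ at zero.

For part 2, $S\subseteq\operatorname{cl}(S)$ by definition, and part 1 makes $\operatorname{cl}$ monotone. Also by part 1, the nodes of $\operatorname{cl}(S)\setminus S$ can be added successively with zero gain, so $\gamma(\operatorname{cl}(S))=\gamma(S)$. If $u\in\operatorname{cl}(\operatorname{cl}(S))$, then $\gamma(S+u)\le\gamma(\operatorname{cl}(S)+u)=\gamma(S)$. Hence $u\in\operatorname{cl}(S)$.

For part 3, each node of a minimal remedy has positive gain when added last. By part 1, it has positive gain at every position in every ordering of the remedy. The gains along an ordering are integers with sum $d$. ∎

### Proof of Theorem 3

**(1 ⇒ 2).** Let $W$ be the span of the gradients of the entries of $\Sigma_O$ and of the variances $\Sigma_{vv}$, $v\in M$. Let $U_v$ be the span, modulo $W$, of the gradients of the entries of $\Sigma_{O+v}$.

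By Theorem 1, the matrices $\Sigma_O$ and $\Sigma_{O+v}$, $v\in S$, together have rank $\operatorname{rk}\Sigma_{O\cup S}$. Each variance $\Sigma_{vv}$ with $v\in M\setminus S$ adds one to the rank, as rescaling $Y_v$ shows. Therefore

$$\dim\sum_{v\in S}U_v=(\operatorname{rk}\Sigma_{O\cup S}+|M\setminus S|)-(\operatorname{rk}\Sigma_O+|M|)=\gamma(S).$$

Evaluate the gradients at a rational point where they are defined and these finitely many ranks are preserved. This gives subspaces over $\mathbb Q$.

**(3 ⇒ 1).** Choose $k$ larger than every $\gamma(\{u\})$.

**(2 ⇒ 3).** We may assume that the $U_v$ span $\mathbb Q^N$.

*Labels and relations.* Span each $U_v$ by nonzero integer vectors. For each such vector, create a label $a$ that is owned by $v$ and carries this vector $\xi_a$. Let $b\ge1$ bound the absolute values of all their entries. For each $j\le N$, add $b$ unowned labels carrying $e_j$ and $b$ carrying $-e_j$. The following sets of distinct labels are called relations:

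- each pair of unowned labels carrying $e_j$ and $-e_j$;
- for each owned label $a$, one set consisting of $a$ and, for every $j$, $|\xi_{a,j}|$ unowned labels carrying $-\operatorname{sign}(\xi_{a,j})e_j$.

Consider the rational vector space on the labels, modulo the sums over the relations. It is spanned by $N$ elements and maps onto $\mathbb Q^N$ by $a\mapsto\xi_a$. This map is therefore an isomorphism.

*The core.* Start with the nodes of $M$ as sources. For each label $a$, add new nodes and an edge $a^-\to a^+$ with coefficient $x_a$. If $v$ owns $a$, add $v\to a^-$ with coefficient $h_a$. For each relation $\{a_1,\dots,a_\ell\}$, add a new path $t_0\to\dots\to t_\ell$ with coefficients $p_1,\dots,p_\ell$, and edges $t_i\to a_i^-$ with coefficients $q_i$.

All coefficients are standardized, and they vary freely near zero. Call the pairs in the following list *visible*. Wright's rule gives their correlations:

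$$\rho(v,a^-)=h_a\ \ (v\text{ owns }a),\qquad\rho(t_i,a_i^-)=q_i,$$

$$\rho(t_{i-1},a_i^+)=p_iq_ix_{a_i},\qquad\rho(t_0,t_\ell)=p_1\cdots p_\ell.$$

The only other nonzero correlations between $v\in M$ and another core node are $\rho(v,a^+)=h_ax_a$, for labels owned by $v$.

The rank of a family of monomials is the rank of their exponent vectors. Modulo the exponent vectors of the visible pairs, those of $h_a$ and $q_i$ vanish, that of $p_i$ is minus that of $x_{a_i}$, and those of the $x_a$ sum to zero over each relation. The quotient is thus $\mathbb Q^N$, and the correlations of $v$ span $U_v$ in it. Let $r(S)$ be the rank of the visible correlations together with all core correlations involving a node of $S$. Then $r(S)-r(\varnothing)=\gamma(S)$, and $r(M)$ is the number of core edges.

*The observed layer.* Give every core node $z$ new children $z^1,\dots,z^k$ with coefficients $\lambda_{z,i}$. For every pair of distinct core nodes $z,z'$ that is not visible, and every $i,j$, add an unobserved source called a mask. Its three children are $z^i$, $z'^j$ and a new node, with coefficients $\mu_1,\mu_2,\mu_3$. Let $O$ consist of all the $z^i$ and these new nodes. Every nonzero correlation on $O\cup S$ is of one of four kinds:

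- $\lambda_{z,i}\lambda_{z,j}$ with $i\ne j$;
- $\lambda_{z,i}\lambda_{z',j}\rho(z,z')$ for a visible pair;
- $\lambda_{z,i}\rho(v,z)$ or $\rho(v,v')$, with $v,v'\in S$;
- one of the three correlations $\lambda_{z,i}\lambda_{z',j}\rho(z,z')+\mu_1\mu_2$, $\mu_1\mu_3$ and $\mu_2\mu_3$ of a mask.

Since $k\ge3$, the first kind determines every $\lambda_{z,i}^2$. The coefficients of a mask occur only in its own three correlations, with Jacobian determinant $\pm2\mu_1\mu_2\mu_3$. Hence

$$f(O\cup S)=k\cdot\#\{\text{core nodes}\}+3\cdot\#\{\text{masks}\}+r(S).$$

So the gain function is $\gamma$, and $f(O\cup M)=|E|$. The conditions on children hold by construction. ∎

### Proof of Theorem 4

By Theorem 2, the rule stops only at a remedy. Each step gains at least one, so there are at most $d$ steps.

Consider a step with current observed set $O'$, remaining deficit $d'\ge1$ and largest gain $g^*$. Adding an optimal remedy to $O'$ gains $d'$. The correlations of its new nodes with $O'$ contribute rank at most $mg^*$. The pairs of new nodes contribute at most $\binom m2$ more, and by Theorem 1 they contribute nothing if $g^*<k$. Thus

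$$d'\le mg^*+\binom m2\mathbf 1\{g^*\ge k\}.\tag{6}$$

A step with $g^*\ge d'/(2m)$ multiplies the deficit by at most $1-1/(2m)$. There are at most $1+2m\ln d$ such steps.

At any other step, (6) forces $g^*\ge k$ and $d'<m(m-1)$. There are at most $m(m-1)/k$ such steps. This proves the size bound.

If $m\le\sqrt{k|M|}$, the ratio follows from the size bound. Otherwise it follows because the output has at most $|M|$ nodes. ∎

### Proof of Theorem 5

Let $\omega_{i,j}$ be the $j$-th cumulant of $\varepsilon_i$. Up to constant factors, the joint cumulants are the coefficients of

$$K(t)=\sum_{i\in V}\sum_{j=2}^r\frac{\omega_{i,j}}{j!}\Big(\sum_{a\in V}B_{ai}t_a\Big)^j.$$

We identify a polynomial with its tuple of coefficients, and write $K_A$ for $K$ with $t_a=0$ outside $A$. Differentiation gives

$$\frac{\partial K}{\partial c_{wv}}=\Big(\sum_aB_{aw}t_a\Big)\frac{\partial K}{\partial t_v},\qquad Z_vK=t_v\frac{\partial K}{\partial t_v}.$$

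Put $A=O+u$ and $K_{A+v}=\sum_{j=0}^rh_jt_v^j/j!$. For $\beta\in\mathcal B$, let $\ell_\beta=\sum_{a\in A}\beta_at_a$. The derivations constructed in Lemma A2 show that

$$(\ell_\beta h_1,\dots,\ell_\beta h_{j+1})\in T(h_0,\dots,h_j).\tag{7}$$

Let a bar denote the substitution $t_u=0$. We prove by induction on $j=0,\dots,r-1$ that the coefficients of $h_{j+1}$ are algebraic over $F_j=\mathbb Q(h_0,\dots,h_j,\bar h_{j+1})$.

Put $J=(h_0,\dots,h_j)$. By the earlier cases, $J$ is algebraic over $\mathbb Q(h_0,\bar J)$. The kernel $\mathcal W$ of the surjection $T(J)\to T(\bar J)$ therefore satisfies

$$\dim\mathcal W=\operatorname{rk}(h_0,\bar J)-\operatorname{rk}\bar J\le\operatorname{rk}h_0-\operatorname{rk}\bar h_0=g_r(u,O)+1<\kappa(v,O).\tag{8}$$

By Lemma A1, $T(J)$ and $\mathcal W$ are defined over $F_j$.

Write $h_{j+1}-\bar h_{j+1}=\sum_\alpha s_\alpha t^\alpha$, where each monomial is divisible by $t_u$. Condition (7) is a system $(P+\sum_\alpha s_\alpha Q_\alpha)\beta=0$, with $P,Q_\alpha$ defined over $F_j$. Its kernel contains $\mathcal B$, so it has dimension at least $\kappa(v,O)$.

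Suppose that some $s_\alpha$ is transcendental over $F_j$. Extend the valuation at infinity of $F_j(s_\alpha)$ to $L$ [16, Ch. XII]. Let $s_*$ be a coefficient of least valuation; this valuation is negative. Divide the system by $s_*$ and pass to the residue field, which contains $F_j$. The matrix becomes $\sum_\alpha\tau_\alpha Q_\alpha$, where $\eta=\sum_\alpha\tau_\alpha t^\alpha\ne0$.

Zero minors remain zero, so the new kernel also has dimension at least $\kappa(v,O)$. The map $\beta\mapsto(0,\dots,0,\ell_\beta\eta)$ sends it into the solution space of the equations defining $\mathcal W$. This map is injective, since a polynomial ring has no zero divisors. That contradicts (8) and completes the induction.

Thus $K_{O+u+v}$ is algebraic over $\mathbb Q(K_{O+u},K_{O+v})$, and the inequality follows as in Step 4 of the proof of Theorem 1. The proof of Theorem 2 uses only this inequality at gain zero and the nonnegativity of gains, which follows from rescaling. It therefore carries over. ∎

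### Proof of Theorem 6

Every hidden node reaches an observed sink. If all hidden nodes have zero gain, Theorem 2 gives $f(O)=f(V)=|E|$. The converse follows from monotonicity of $f$. This proves part 1.

In part 2, only sufficiency needs proof. By part 1, $\operatorname{rk}\Sigma_O=|E|+|O|$. There are $|E|+|V|$ unstandardized parameters, so the derivations annihilating $\Sigma_O$ are spanned by the rescalings $Z_h$, $h\notin O$.

Fix a node $j$ with error variance $\omega_j$. We claim that $B_{O,j}$ and the vectors $\Sigma_{O,p}$, for the parents $p$ of $j$, are linearly independent. By (1) and $\partial\Sigma_O/\partial\omega_j=B_{O,j}B_{O,j}^T$, a dependence would give a nonzero derivation that annihilates $\Sigma_O$ and moves only $\omega_j$ and the $c_{jp}$. It would be a combination of the $Z_h$. Each $Z_h$ moves $\omega_h$ and no other error variance, so $j$ would be hidden and the derivation would be a multiple of $Z_j$. But a hidden $j$ has an outgoing edge, whose coefficient $Z_j$ moves. This contradiction proves the claim.

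The claim is invariant under rescaling, so it holds at a generic standardized parameter. Let a second standardized parameter give the same $\Sigma_O$. By hypothesis, after sign changes it gives the same $\Sigma_{O,V}$. Both parameters satisfy

$$\Sigma_{O,j}=\sum_{p\to j}c_{jp}\Sigma_{O,p}+\omega_jB_{O,j}.$$

Proceed in reverse topological order. The vector $B_{O,j}$ depends only on edges into later nodes, whose coefficients have already been shown to agree. Linear independence then forces the $c_{jp}$ and $\omega_j$ to agree as well. ∎

## Abbreviations

DAG: Directed acyclic graph; SEM: Structural equation model
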